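\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\supp}{\operatorname{supp}}

\title{\textbf{Minimax Bahadur Remainders for Support Vector Machines in High Dimensions: From Sparse to Dense Inverse Hessians}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Debiased inference for a coefficient of a sparse linear support vector machine (SVM) rests on writing the estimation error as a centered sum of independent terms plus a remainder. We determine how small this remainder can be, over all estimators and all influence functions with bounded sixth moments. Suppose that the features are sub-Gaussian, one relevant feature has a Lipschitz conditional density, the Hessian is well conditioned, the coefficient vector is $s$-sparse, and the relevant column of the inverse Hessian is $k$-sparse. If $p\ge n$ is polynomial in $n$, $3\le s\le k$ and $s\log p\le n^{2/5}$, the minimax remainder in probability for the coefficient of any other feature has exact order
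\[
\Big(\frac{\sqrt s}{n}\Big)^{4/5}+\Big(\frac{s\log p}{n}\Big)^{5/6}
+\min\Big\{\frac{(ks^2\log p)^{1/6}}{n^{5/6}},\ \frac{\sqrt s\,(\log p)^{1/4}}{n^{3/4}}\Big\}.
\]
For bounded $s$ and $k$, the rate $n^{-4/5}$ associated with kernel smoothing is therefore optimal, and the ambient dimension costs nothing. If the inverse Hessian is unrestricted, no estimator reaches even the classical Bahadur--Kiefer rate $n^{-3/4}$. The lower bound covers offline and online procedures. A one-pass estimator that knows $n$ and the parameters of the class attains it.
\end{abstract}

\section{Introduction}

Linear SVMs are often fitted with more features than observations, and their coefficients are then read as the effects of individual features on the decision boundary. A confidence interval for a coefficient $\beta_j^*$ is usually justified by a Bahadur representation of an estimator $T$,
\begin{equation}\label{eq:bahadur}
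T-\beta_j^*=\frac1n\sum_{i=1}^n\psi_{P,i}(Y_i,X_i)+R_P,\qquad E_P\psi_{P,i}=0,
\end{equation}
where $P$ is the law of one observation. Classical limit theory handles the sum. The remainder $R_P$ contains the shrinkage bias, the effect of the kink of the hinge loss, and the error made in inverting the Hessian.

\citet{zxz} recently proposed debiased estimators based on a convolution-smoothed hinge loss, for a fixed sample and for a stream of batches. They state representations with a remainder of order $o_p(n^{-1/2})$. If $\beta^*$ is $s$-sparse and the rows of the inverse Hessian are $k$-sparse, their scaling condition requires at least $k^4s^9(\log p)^{11}=o(n)$. It is natural to ask how much smaller the remainder could be made by another bandwidth, another debiasing direction, or an unrelated estimator, and what the sparsity of the inverse Hessian contributes.

We answer these questions under regularity conditions of the same kind (Assumptions \ref{a:density}--\ref{a:hessian}), in the range
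\begin{equation}\label{eq:range}
n\le p\le n^A,\qquad 3\le s\le k\le p+1,\qquad s\log p\le n^{2/5},
\end{equation}
where $A$ is a constant. With $\bar k=\min\{k,s\sqrt{n\log p}\}$, the optimal order of $R_P$ is
\begin{equation}\label{eq:rate}
r_n=\underbrace{\Big(\frac{\sqrt s}{n}\Big)^{4/5}}_{r_{n,1}}
+\underbrace{\Big(\frac{s\log p}{n}\Big)^{5/6}}_{r_{n,2}}
+\underbrace{\frac{(\bar ks^2\log p)^{1/6}}{n^{5/6}}}_{r_{n,3}} .
\end{equation}
The paper makes three contributions.

First, we prove that no estimator has a remainder of smaller order than $r_n$ uniformly over the class. The influence functions may depend on $P$, $n$ and $i$ in any way, provided that they are centered and have bounded sixth moments. The bound thus applies to any kernel, to bandwidths that change between batches, and to any surrogate for the inverse Hessian. It holds for every slope other than that of the feature assumed to be continuous.

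Second, we identify an obstruction that is specific to high dimensions, the term $r_{n,3}$. A debiasing direction must be accurate enough to cancel the bias of the pilot estimate. It must also be stable enough to be replaced by a deterministic vector in \eqref{eq:bahadur}. When the inverse Hessian has many small entries, these requirements conflict. For bounded $s$, the optimal exponent falls from $4/5$ to $3/4$ as $k$ grows from about $n^{1/5}$ to about $n^{1/2}$, so that the whole gain from smoothing is lost.

Third, we construct an estimator whose remainder is $O_p(r_n)$, with no additional logarithm. It reads the data once and, after a first batch of size about $\sqrt n$, stores $O(p\log n)$ numbers. Its remainder is $o_p(n^{-1/2})$ whenever $s\log p=o(n^{2/5})$, for every $k$ in \eqref{eq:range}.

\subsection{Related literature}

For a sample quantile, the remainder has order $n^{-3/4}$ in probability \citep{bahadur,kiefer}. \citet{koo} obtained a Bahadur representation of the linear SVM in fixed dimension. \citet{fgh} showed that convolution smoothing reduces the remainder in quantile regression. In growing dimension, \citet{he} bounded it by $p/(n\sqrt h)+h^{3/2}\sqrt{p/n}+h^4$ at bandwidth $h$. Adding the smoothing bias $h^2$ and optimizing gives $(p/n)^{4/5}$. \citet{rybak} developed non-asymptotic theory for the smoothed SVM. For sparse SVMs, \citet{peng} gave error bounds, and \citet{lianfan}, \citet{liang} and \citet{zxz} studied debiasing. These results concern particular estimators and particular linear terms. We know of no earlier lower bound for a sparse model in which both are arbitrary.

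Lower bounds in high-dimensional inference usually concern estimation risk or interval length \citep{ren,caiguo,bradic}. They do not constrain a remainder that is already below $n^{-1/2}$. Our proof of the term $r_{n,2}$ adapts their random-support mixtures, together with the perturbation of two nuisance components at once used by \citet{robins}. For the other two terms, the closest idea is due to \citet{klaassen}, who showed that local asymptotic linearity forces the influence function to be estimable consistently and with negligible bias. Lemmas \ref{l:derivative} and \ref{l:variation} are quantitative statements of this kind. Their combination is related in spirit to the bias--variance inequalities of \citet{dsh}.

Our estimator combines familiar tools: iterated soft thresholding \citep{ddd}, thresholding level by level \citep{dj}, and one-step debiasing \citep{zz,vdg14}. Replacing a non-sparse column of the inverse Hessian by a deterministic surrogate was studied for linear regression by \citet{vdg19}.

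\subsection{Organization of the paper}

Section \ref{s:method} defines the criterion and the estimator. Section \ref{s:theory} states the assumptions and the bounds, and Section \ref{s:discussion} discusses their scope. Appendices \ref{app:smooth}--\ref{app:upper} contain the proofs.

\subsection{Notations}

Coordinates are indexed by $0,\ldots,p$, and $e_0,\ldots,e_p$ is the standard basis. We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\|x\|_0$ for the number of nonzero entries, and $x_S$ for the restriction of $x$ to a set $S$. Soft thresholding is $\cS_\lambda(x)_l=\operatorname{sign}(x_l)(|x_l|-\lambda)_+$, with $\operatorname{sign}(0)=1$. We put $\ell=\log p$ and $\delta_n=\sqrt{s\ell/n}$. Unless stated otherwise, $C$ depends only on $A$ and on the kernel, and may change from line to line. All $O_p$ statements and limits are uniform over the class of laws and over \eqref{eq:range}.

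\section{Methodology}\label{s:method}

\subsection{Bahadur representations for offline and online data}

We observe $n$ independent copies of $(Y,X)\in\{-1,1\}\times\mathbb R^p$. Put $U=Y(1,X^\top)^\top$, which determines $(Y,X)$. The population SVM, its Hessian and the ideal debiasing direction are
\[
\beta^*=\arg\min_\beta L(\beta),\quad L(\beta)=E(1-U^\top\beta)_+,\qquad D=\nabla^2L(\beta^*),\qquad \theta^*=D^{-1}e_j .
\]
We call a collection of functions $\psi=(\psi_{P,i})$ \emph{$B$-admissible} if
\[
E_P\psi_{P,i}=0\quad\text{and}\quad E_P\psi_{P,i}^6\le B^6\qquad\text{for all $P$ and $i$.}
\]
Given $T$ and $\psi$, equation \eqref{eq:bahadur} defines $R_P$. Dependence on $i$ accommodates online representations, in which each batch has its own bandwidth. Some tail condition is needed for the centering to have content, because any constant agrees with a centered variable outside an event of arbitrarily small probability.

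Centering places the smoothing bias in the remainder, where it must be controlled if a Wald interval is to be valid. The linear term in Theorem 3.3 of \citet{zxz} is treated there as centered, but it is not so in general. In the example of Remark \ref{r:center}, its mean on the $\sqrt n$ scale has order $\sqrt n h^2$, which diverges at their bandwidth $h\asymp(s\ell/n)^{1/4}$.

\subsection{A stable debiased estimator for streaming data}

Fix a continuous symmetric density $K$ supported on $[-1,1]$, with distribution function $\mathcal K$, and let $K_h=K(\cdot/h)/h$. The smoothed score and Hessian are
\[
g_h(U;\beta)=-\mathcal K\{(1-U^\top\beta)/h\}U,\qquad D_h(\beta)=E\{K_h(1-U^\top\beta)UU^\top\}.
\]
For $h=0$ we set $g_0(U;\beta)=-1\{U^\top\beta<1\}U$ and $D_0=\nabla^2L$. On a block of observations, $\bar g_h(\beta)$ denotes the average of $g_h(U_i;\beta)$. Once a pilot $\widehat\beta$ is available, $\widehat D_h$ denotes the block average of $K_h(1-U_i^\top\widehat\beta)U_iU_i^\top$.

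Let $c_0$ be a small constant and $C_1$ a large one, both fixed in Appendix \ref{app:upper}. The tuning parameters are
\[
h=\Big(\frac{\sqrt s}{n}\Big)^{2/5},\quad \lambda=\frac{r_n}{\sqrt s\,\delta_n},\quad k_*=\min(k,\lambda^{-2}),\quad b=c_0\sqrt{k_*}\,\lambda,\quad \eta=\frac1{2A},\quad \tau=\lceil C_1\log n\rceil .
\]
A large Hessian bandwidth gives a stable direction, and a small one gives an accurate direction. We therefore use a range of bandwidths and keep only the large changes between consecutive ones. With $I=\lceil\log_2\sqrt{k_*/s}\rceil$, put
\[
b_i=2^{-i}b,\qquad \lambda_i=C_1\lambda\{2^{-i/4}+2^{(i-I)/2}\},\qquad i=0,\ldots,I.
\]
We estimate a vector of the form $y-Dx$ by
\begin{equation}\label{eq:multi}
\mathcal M_t(y,x)=\cS_{\lambda_0/t^2}(y-\widehat D_{b_0}x)-\sum_{i=1}^I\cS_{\lambda_i/t^2}\{(\widehat D_{b_i}-\widehat D_{b_{i-1}})x\}.
\end{equation}

\begin{algo}[Stable debiased SVM]\label{alg}
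In Steps 2--4, each update with index $t$ uses a fresh block of $\lfloor n/(20t^2)\rfloor$ observations.
\begin{enumerate}
\item On the first $\lceil\sqrt n\rceil$ observations, minimize the average hinge loss plus $c_0\|\beta\|_1/(12A\sqrt s)$.
\item Starting from this minimizer, update $x\leftarrow\cS_{C_1t\sqrt{\ell/n}}\{x-\eta\bar g_0(x)\}$ for $t=\tau,\ldots,1$. Call the result $\widehat\beta$.
\item Starting from $0$, update $x\leftarrow\cS_{C_1t\lambda}\{x-\eta(\widehat D_bx-e_j)\}$ for $t=\tau,\ldots,1$. Call the result $\widetilde\theta$.
\item Put $z_1=\mathcal M_1(e_j,\widetilde\theta)$ and $z_t=\mathcal M_t(z_{t-1},\eta z_{t-1})$ for $t=2,\ldots,\tau$. Set $\widehat\theta=\widetilde\theta+\eta\sum_{t<\tau}z_t$.
\item On the last $n_1=\lceil n/2\rceil$ observations, compute $\widehat T=\widehat\beta_j-\widehat\theta^\top\bar g_h(\widehat\beta)$.
\end{enumerate}
\end{algo}

For large $n$, Steps 1--4 use fewer than half of the observations. Each product $\widehat D_{b_i}x$ is a running average of vectors, so no matrix is stored. The output does not depend on how the stream is divided into batches.

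\section{Theoretical properties}\label{s:theory}

\subsection{A lower bound for every estimator}

Fix $A\ge1$ and a coordinate $j$. Let $\cP(s,k)$ be the class of laws that satisfy the following conditions.

\begin{assumption}\label{a:density}
The conditional density of $X_1$ given $(Y,X_2,\ldots,X_p)$ is bounded by $A$ and is $A$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a:tail}
$E\exp\{(v^\top U)^2/A^2\}\le2$ for every unit vector $v$.
\end{assumption}
\begin{assumption}\label{a:beta}
$\|\beta^*\|_0\le s$, $|\beta_1^*|\ge1/A$ and $\|\beta^*\|\le A$.
\end{assumption}
\begin{assumption}\label{a:hessian}
The eigenvalues of $D$ lie in $[1/A,A]$, and $\|\theta^*\|_0\le k$.
\end{assumption}

Apart from the two sparsity levels, these conditions are implied by Assumptions 2--5 of \citet{zxz} for a suitable $A$. The bound on $\|\theta^*\|_0$ corresponds to the case $q=0$ of their Assumption 6, and it is void when $k=p+1$.

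\begin{theorem}\label{t:lower}
There is an absolute constant $A_0$ with the following property. For all $A\ge A_0$ and $B\ge1$, there are $c_*>0$ and $n_0$ such that, if $n\ge n_0$, \eqref{eq:range} holds and $2\le j\le p$, then every estimator $T$ and every $B$-admissible $\psi$ satisfy
\[
\sup_{P\in\cP(s,k)}P^n\big(|R_P|>c_*r_n\big)\ge10^{-4}.
\]
\end{theorem}

Theorem \ref{t:lower} rules out a remainder that is $o_p(r_n)$ uniformly over the class. It places no limit on storage or computation. The laws used in its proof also meet the stronger conditions in Assumptions 2--5 of \citet{zxz}: the densities are smooth, $X_1$ is bounded, and $EUU^\top$ is diagonal. For these laws, every row of the inverse of the smoothed Hessian is $k$-sparse, at every bandwidth.

The three terms can be understood through the following heuristic. Smoothing the score at bandwidth $h$ costs a bias $h^2$, while pilot noise of size $\sqrt{s/n}$ costs $\sqrt s/(n\sqrt h)$. Their balance is $r_{n,1}$. A sparse shift of $\beta^*$ of size $\delta_n$ and a sparse change in the Hessian of size $\delta_n^{2/3}$ can both go undetected, and their product is $r_{n,2}$. Finally, suppose that $\theta^*$ has $k$ entries of size $\lambda$ that arise from a strip of width $b$ around the margin. Ignoring them costs a bias $\lambda s\sqrt{\ell/n}$, and learning them costs a nonlinear term $\sqrt{k/b}/n$. The Lipschitz condition allows $\sqrt k\lambda\asymp b\lesssim1$, and the balance is $r_{n,3}$.

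\subsection{Properties of the stable debiased estimator}

We first describe the pilot and the debiasing direction. Each is close to a deterministic vector, which need not be its target.

\begin{theorem}\label{t:stable}
Assume \eqref{eq:range}. For every $P\in\cP(s,k)$ there are deterministic vectors $\beta^\circ$ and $\theta^\circ$ with $\|\beta^\circ-\beta^*\|\le C\delta_n$ and $\|\theta^\circ-\theta^*\|\le C\min(1,\sqrt k\lambda)$ such that
\[
\|\widehat\beta-\beta^\circ\|=O_p(\sqrt{s/n}),\qquad \|\widehat\theta-\theta^\circ\|=O_p(\sqrt n\,r_n).
\]
Moreover, with probability tending to one,
\[
\|\widehat\beta-\beta^*\|\le C\delta_n,\qquad |(e_j-D\widehat\theta)^\top(\widehat\beta-\beta^*)|\le Cr_n .
\]
\end{theorem}

The factor $\log p$ in the error of $\widehat\beta$ is absent from its fluctuation around $\beta^\circ$. Expanding the score at $\beta^\circ$ is what removes the logarithm from $r_{n,1}$ in the next result.

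\begin{theorem}\label{t:upper}
Assume \eqref{eq:range}. Uniformly over $\cP(s,k)$, the output of Algorithm \ref{alg} satisfies
\[
\widehat T-\beta_j^*=-\frac1{n_1}\sum_{i>n-n_1}\theta^{\circ\top}\{g_h(U_i;\beta^\circ)-Eg_h(U;\beta^\circ)\}+O_p(r_n).
\]
The linear term is $B_0$-admissible for a constant $B_0$ that depends only on $A$ and $K$.
\end{theorem}

For offline data and even $n$, one can average $\widehat T$ with the same estimator computed on the reversed sample. The vectors $\beta^\circ$ and $\theta^\circ$ are the same for both, so every observation then has the same influence function. Theorems \ref{t:lower} and \ref{t:upper} together give the minimax order.

\begin{corollary}\label{c:minimax}
Fix $A\ge A_0$, $B\ge\max(1,B_0)$ and $0<\alpha<10^{-4}$. For large $n$, under \eqref{eq:range} and for $2\le j\le p$,
\[
\inf\Big\{r:\ \sup_{P\in\cP(s,k)}P^n(|R_P|>r)\le\alpha\text{ for some $T$ and some $B$-admissible }\psi\Big\}\asymp r_n .
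\]
\end{corollary}

Each term of \eqref{eq:rate} dominates somewhere. Direct comparison shows that
\begin{equation}\label{eq:regimes}
\begin{gathered}
r_{n,1}\ge r_{n,2}\iff s^{13}\ell^{25}\le n,\\
r_{n,3}\ge r_{n,2}\iff\bar k\ge s^3\ell^4,\qquad
r_{n,3}\ge r_{n,1}\iff\bar k\ell\ge s^{2/5}n^{1/5}.
\end{gathered}
\end{equation}
Throughout \eqref{eq:range} we have $r_n\le3n^{-1/2}$, and $\sqrt n\,r_n\to0$ exactly when $s\ell=o(n^{2/5})$. For bounded $s$, the result reads as follows.

\begin{center}
\begin{tabular}{ll}
\toprule
Sparsity of the inverse Hessian column & Minimax remainder\\
\midrule
$k\le n^{1/5}/\log p$ & $n^{-4/5}$\\
$n^{1/5}/\log p\le k\le\sqrt{n\log p}$ & $(k\log p)^{1/6}n^{-5/6}$\\
$k\ge\sqrt{n\log p}$, or no restriction & $(\log p)^{1/4}n^{-3/4}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Discussion}\label{s:discussion}

In the range \eqref{eq:range}, sparsity of the inverse Hessian is not needed for a Bahadur representation to exist, but it affects how accurate the representation can be. The best order is the same for offline procedures and for one-pass procedures with a known horizon.

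Our results have several limits. Algorithm \ref{alg} uses $n$, $s$, $k$ and $A$. We do not study adaptation to these quantities, and we have not tested the algorithm numerically. We have also made no attempt to optimize the probability $10^{-4}$. For $k<s$, Theorem \ref{t:upper} applies with $k$ replaced by $s$, but we do not claim that this is sharp. Our class restricts $\|\theta^*\|_1$ only through $\|\theta^*\|_1\le A\sqrt k$, and a tighter restriction may lower the rate. Finally, a lower bound on the remainder does not imply a lower bound on coverage error.

When $k$ is unrestricted, the laws that produce $r_{n,3}$ vary on a strip of constant width. This suggests that a remainder of order $n^{-3/4}$ is also unavoidable for smooth losses with a dense inverse Hessian. We have not proved this extension.

\appendix

\section{Smoothness of the hinge risk}\label{app:smooth}

\begin{lemma}\label{l:smooth}
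Suppose that Assumptions \ref{a:density} and \ref{a:tail} hold. Let $\mathcal B$ be a ball of radius $1/(2A)$ whose center $\beta^c$ satisfies $|\beta^c_1|\ge1/A$ and $\|\beta^c\|\le A$. For $\beta,\beta'\in\mathcal B$, $h,h'\in[0,1/2]$ and unit vectors $v,v'$:
\begin{enumerate}
\item[(i)] $\|D_h(\beta)\|\le C$ and $\|D_h(\beta)-D_{h'}(\beta')\|\le C(|h-h'|+\|\beta-\beta'\|)$;
\item[(ii)] $\|Eg_h(U;\beta)-\nabla L(\beta)\|\le Ch^2$;
\item[(iii)] $E|K_h(1-U^\top\beta)\,v^\top U\,v'^\top U|^r\le r!\,C^rh^{1-r}$ for $h>0$ and integers $r\ge2$;
\item[(iv)] $E[v^\top\{g_h(U;\beta)-g_h(U;\beta')\}]^2\le C\|\beta-\beta'\|^2/h$ for $h>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f(\cdot\mid U_{-1})$ be the conditional density of $U_1$ given the other coordinates. It is bounded and Lipschitz. Put $t_\beta=(1-\beta_{-1}^\top U_{-1})/\beta_1$, and let $U^\beta$ be $U$ with $U_1$ replaced by $t_\beta$. Then $\nabla t_\beta=-U^\beta/\beta_1$. Differentiating the conditional risk twice gives $\nabla L(\beta)=Eg_0(U;\beta)$ and
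\begin{equation}\label{eq:hessian}
D_0(\beta)=|\beta_1|^{-1}E\{f(t_\beta\mid U_{-1})\,U^\beta U^{\beta\top}\}.
\end{equation}
On each of the two convex sets $\{\pm\beta_1\ge1/(4A),\ \|\beta\|\le4A\}$, the variable $v^\top U^\beta$ is bounded in $L^3$, and $\beta\mapsto t_\beta$ is Lipschitz into $L^3$. By H\"older's inequality, $D_0$ is bounded and Lipschitz in operator norm on these sets. The symmetry of $K$ gives
\[
Eg_h(U;\beta)=\int\nabla L\Big(\frac\beta{1+ht}\Big)K(t)\,dt,\qquad
D_h(\beta)=\int D_0\Big(\frac\beta{1+ht}\Big)\frac{K(t)}{1+ht}\,dt .
\]
The second identity proves (i). The first, with a Taylor expansion and $\int tK(t)\,dt=0$, proves (ii).

Given $U_{-1}$, the event $|1-U^\top\beta|\le h$ has probability at most $Ch$. On it, $|v^\top U|\le|v^\top U^\beta|+C$, and the right side is a sub-Gaussian function of $U_{-1}$. This proves (iii). The derivative of $g_h$ in $\beta$ is $K_h(1-U^\top\beta)UU^\top$. Integrating it along a segment and using (iii) with $r=2$ proves (iv).
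\end{proof}

\section{Proof of Theorem \ref{t:lower}}\label{app:lower}

In this appendix, $C$ denotes absolute constants and $c$ is a small constant, chosen last in terms of $A$ and $B$. The sample size is large in terms of $A$, $B$ and $c$. The letter $b$ is unrelated to the tuning of Algorithm \ref{alg}. By relabeling, we take $j=2$.

\subsection{A family on which the coefficient is bilinear}

Fix three smooth compactly supported functions on $\mathbb R$:
\begin{itemize}
\item a density $q$ that equals a constant $q_0>0$ on $[0,2]$ and satisfies $\int_{-\infty}^1vq(v)\,dv=0$;
\item a function $w$ supported in $[0,\frac12]\cup[\frac32,2]$ and nonnegative on $[0,\frac12]$, with $\int_0^1w=1$ and $\int w=\int vw(v)\,dv=0$;
\item an odd function $W$ supported in $[-1,1]$, with $W'(0)=1$.
\end{itemize}
Let $0<\varepsilon,b\le c$. Let $u$ and $a$ be vectors of norm at most one, supported in $\{3,\ldots,p\}$. Define the law $P_{u,a}$ of $U=(Y,V,G)$ as follows. The label $Y$ is a fair sign independent of $(V,G)$. The vector $G=(G_2,\ldots,G_p)$ is standard Gaussian. Given $G=z$, the variable $V$ has density
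\begin{equation}\label{eq:family}
q(v)+\varepsilon w(v)\sin(u^\top z)+bW'\Big(\frac{v-1}b\Big)\sin(a^\top z)\sin z_2 .
\end{equation}
Both perturbations integrate to zero in $v$. They have disjoint supports, on which $q=q_0$. For small $c$, \eqref{eq:family} is therefore a density, and its derivative in $v$ is bounded by an absolute constant. Put
\[
\mu(u)=E\{G\sin(u^\top G)\}=e^{-\|u\|^2/2}u,\qquad
\vartheta(u,a)=-e^{-1/2}q_0^{-2}\,\varepsilon b\,\mu(u)^\top\mu(a).
\]
Thus $\vartheta$ is odd in each argument, and $|\vartheta(u,a)|\asymp\varepsilon b|u^\top a|$.

\begin{lemma}\label{l:repair}
Suppose that $\|u\|_0\le s-2$ and $|\supp u\cup\supp a|\le k-2$. If $A\ge A_0$ and $c$ is small, there is a law $P'_{u,a}\in\cP(s,k)$ with $\beta_2^*=\vartheta(u,a)$ and
\[
|dP'_{u,a}/dP_{u,a}-1|\le C\{\varepsilon^2+b|\vartheta(u,a)|\}.
\]
\end{lemma}

\begin{proof}
Under $P_{u,a}$, the identity $W(0)=0$ and \eqref{eq:hessian} give
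\[
\nabla L(e_1)=-\varepsilon\mu(u),\qquad D_0(e_1)=q_0\mathrm{Id}+be^{-1/2}\{\mu(a)e_2^\top+e_2\mu(a)^\top\}.
\]
Let $\bar\beta=e_1+\varepsilon\mu(u)/q_0+\vartheta e_2$, which is $s$-sparse. Then
\[
\nabla L(e_1)+D_0(e_1)(\bar\beta-e_1)=be^{-1/2}\vartheta\mu(a).
\]
Lemma \ref{l:smooth}(i) yields $\|\nabla L(\bar\beta)\|\le C(\varepsilon^2+b|\vartheta|)$.

We now make this gradient vanish. Let $o_1,\ldots,o_r$, with $r\le3$, be an orthonormal basis of the span of $e_2,u,a$. Let $\mathcal E$ be the span of these vectors and $e_1$. Add
\[
w(v)\Big\{\gamma_0+\sum_{i=1}^r\gamma_i\sin(o_i^\top z)\Big\}
\]
to \eqref{eq:family}. The projection of $U$ on $\mathcal E^\perp$ remains centered, isotropic and independent of the projection on $\mathcal E$. Hence $\nabla L(\bar\beta)\in\mathcal E$. The addition changes $-\nabla L(e_1)$ by
\[
\gamma_0\Big(\int_0^1vw(v)\,dv\Big)e_1+e^{-1/2}\sum_{i=1}^r\gamma_io_i .
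\]
This is a linear bijection from $\mathbb R^{r+1}$ to $\mathcal E$ with bounded inverse. The corresponding linear map at $\bar\beta$ differs from it by $O(\varepsilon)$. So some $\gamma$ with $\|\gamma\|\le C(\varepsilon^2+b|\vartheta|)$ gives $\nabla L(\bar\beta)=0$. This defines $P'_{u,a}$.

Assumptions \ref{a:density} and \ref{a:tail} hold for $P'_{u,a}$ with absolute constants. Its Hessian at $\bar\beta$ is $q_0\mathrm{Id}+O(c)$, so $\beta^*=\bar\beta$ by convexity. The Hessian, smoothed or not, preserves $\mathcal E$ and is a multiple of the identity on $\mathcal E^\perp$. Since $\mathcal E$ involves at most $k$ coordinates, every column of its inverse is $k$-sparse.
\end{proof}

Write $\dot p_{u,a}=dP_{u,a}/dP_{0,0}-1$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(P_{0,0})$. We have
\[
E\{\sin(u^\top G)\sin(u'^\top G)\}=e^{-(\|u\|^2+\|u'\|^2)/2}\sinh(u^\top u').
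\]
Hence, whenever $u^\top u'\ge0$ and $a^\top a'\ge0$,
\begin{equation}\label{eq:inner}
0\le\langle\dot p_{u,a},\dot p_{u',a'}\rangle\le C(\varepsilon^2u^\top u'+b^3a^\top a').
\end{equation}
Because the supports are disjoint, $dP_{u,a}/dP_{0,a}-1=\dot p_{u,0}$, and $P_{0,a}$ agrees with $P_{0,0}$ where this function is nonzero. The same holds with the roles of $u$ and $a$ exchanged.

\begin{remark}\label{r:center}
Under $P_{0,0}$ we have $\beta^*=e_1$. For the Gaussian kernel, the smoothed Hessian is diagonal and tends to $q_0\mathrm{Id}$ as $h\to0$. With $\xi$ standard normal, the coordinate of $-Eg_h(U;\beta^*)$ along $e_1$ is $E\int_1^{1+h\xi}vq(v)\,dv=q_0h^2/2+o(h^2)$. The term $Z_1^{\mathrm{off}}$ of \citet{zxz} therefore has mean $\{1/2+o(1)\}\sqrt nh^2$.
\end{remark}

\subsection{Consequences of a small remainder}

In Appendix \ref{ss:cases} we choose numbers $\bar\varepsilon,\bar b,\omega\in(0,1]$ with
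\begin{equation}\label{eq:choice}
\bar\varepsilon\le\bar b\omega,\qquad r_n/C\le\bar\varepsilon\bar b\omega\le r_n .
\end{equation}
We use finitely many pairs $(u,a)$, all of which satisfy $|u^\top a|\le\omega$ and the conditions of Lemma \ref{l:repair}. Set
\[
\varepsilon=c^2\bar\varepsilon,\qquad b=c\bar b,\qquad \Delta=\varepsilon b\omega .
\]
Suppose, for a contradiction, that some $T$ and some $B$-admissible $\psi$ have $|R_P|\le c\Delta$ with probability at least $1-10^{-4}$ under every $P\in\cP(s,k)$. Since $c\Delta\ge c^4r_n/C$, refuting this proves the theorem.

By \eqref{eq:choice}, the bound in Lemma \ref{l:repair} is at most $Cc\Delta$. As $\sqrt n\Delta\le3$, the $n$-fold products of $P'_{u,a}$ and $P_{u,a}$ are within total variation $Cc\le10^{-4}$. Recenter the influence functions of $P'_{u,a}$ under $P=P_{u,a}$, which shifts each by at most $CBc\Delta$, and call them $\psi_{P,i}$. Write $\vartheta(P)=\vartheta(u,a)$ and
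\[
\Lambda_P=\vartheta(P)+\frac1n\sum_i\psi_{P,i}(U_i),\qquad \phi_P=\frac1n\sum_i\psi_{P,i}.
\]
With $\rho=CBc\Delta$, every law $P$ that we use satisfies
\begin{equation}\label{eq:hyp}
P^n(|T-\Lambda_P|>\rho)\le2\times10^{-4}.
\end{equation}
We will deduce that $\Delta\le C\rho$, which is false for small $c$.

\begin{lemma}\label{l:smallball}
Let $S=ES+\sum_i\xi_i$, where the $\xi_i$ are independent and centered and $\sum_iE\xi_i^6\le\rho^6$. If $\Pr(|S|>2\rho)\le0.01$, then $ES^2\le10\rho^2$.
\end{lemma}

\begin{proof}
Let $\sigma^2=ES^2$. We may assume that $\sigma\ge\rho$. By the Cauchy--Schwarz inequality, $\sum_iE\xi_i^4\le\sigma\rho^3\le\sigma^4$. Hence $E(S-ES)^4\le4\sigma^4$, and $(ES^4)^{1/2}\le(1+\sqrt2)^2\sigma^2\le6\sigma^2$. Splitting $ES^2$ at $|S|=2\rho$ gives $\sigma^2\le4\rho^2+0.6\sigma^2$.
\end{proof}

We apply this lemma to differences $\Lambda_P-\Lambda_Q$. All our laws have bounded density ratios, so the sum of sixth moments is at most $CB^6n^{-5}$. This is $o(\rho^6)$, because $r_n\ge n^{-4/5}$. The same is true under the conditional law $\nu$ introduced below.

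The first consequence of \eqref{eq:hyp} is that $\phi_P$ acts as a derivative of $\vartheta$.

\begin{lemma}\label{l:derivative}
Let $\pi$ be a prior on our laws such that $\int Q^n\,d\pi(Q)$ is within total variation $10^{-4}$ of $P^n$. With $\pi$-probability at least $0.95$,
\[
\Big|\vartheta(Q)-\vartheta(P)-\int\phi_P\,d(Q-P)\Big|\le\sqrt{10}\,\rho .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:hyp}, $\int Q^n(|\Lambda_Q-\Lambda_P|>2\rho)\,d\pi\le5\times10^{-4}$. The integrand is thus at most $0.01$ with $\pi$-probability at least $0.95$. For such $Q$, Lemma \ref{l:smallball} bounds $|E_Q(\Lambda_Q-\Lambda_P)|$, which is the left side of the claim.
\end{proof}

The second consequence is that $\phi_P$ varies slowly, with a bound that does not grow with the number of parameters. For positive integers $N$ and $m$, let
\[
\mathcal X=\{-N,\ldots,N\}^m/(N\sqrt m),
\]
placed in coordinates $3,\ldots,m+2$. Consider one of the two families
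\begin{align*}
\text{(a)}&\quad P_x=P_{x,0},\quad \mathcal R=[0,\tfrac12]\cup[\tfrac32,2],\quad \iota=\varepsilon^2;\\
\text{(b)}&\quad P_x=P_{0,x},\quad \mathcal R=(\tfrac12,\tfrac32),\quad \iota=b^3 .
\end{align*}
In each family, neither $\pi_0=P_x(V\notin\mathcal R)\ge q_0$ nor the conditional law $\nu$ of $U$ given $V\notin\mathcal R$ depends on $x$. Let $\mathcal H$ be the Hilbert space $L^2(\nu)$ modulo constants, with $\|f\|_\nu^2=\operatorname{Var}_\nu f$. We abbreviate the index $P_x$ to $x$.

\begin{lemma}\label{l:variation}
If $n\iota\le c^3N^2m$, then $E\|\phi_x-\phi_{-x}\|_\nu^2\le CN^2n\rho^2$ for $x$ uniform on $\mathcal X$.
\end{lemma}

\begin{proof}
\emph{Step 1: the influence function can be estimated.}
Let $O=\{i:V_i\notin\mathcal R\}$, and let $\mathcal F$ be generated by $O$ and $(U_i)_{i\notin O}$. Given $\mathcal F$, the observations in $O$ are independent with law $\nu$, whatever the true $x$. For each $y\in\mathcal X$, the quantity $\Pr(|T-\Lambda_y|>\rho\mid\mathcal F)$ is therefore a statistic. Call $y$ compatible if this statistic is at most $1/200$. Let $\widehat x$ be the first compatible point in a fixed order, or $0$ if there is none, and put
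\[
\widehat\phi=\frac1{n\pi_0}\sum_{i\in O}\psi_{\widehat x,i}\in\mathcal H .
\]
By \eqref{eq:hyp} and Markov's inequality, the true $x$ is compatible with probability at least $0.96$. On that event, Lemma \ref{l:smallball}, applied conditionally to $\Lambda_{\widehat x}-\Lambda_x$, gives
\[
n^{-2}\sum_{i\in O}\|\psi_{\widehat x,i}-\psi_{x,i}\|_\nu^2\le10\rho^2 .
\]
Then $\widehat\phi$ is within $\sqrt{10n}\,\rho/\pi_0$ of $(n\pi_0)^{-1}\sum_{i\in O}\psi_{x,i}$. This last sum has mean $\phi_x$ and mean squared deviation at most $CB^2/n=o(n\rho^2)$. So, with $r=C\sqrt n\rho$,
\begin{equation}\label{eq:estimable}
P_x^n(\|\widehat\phi-\phi_x\|_\nu>r)\le1/20\qquad\text{for all }x\in\mathcal X .
\end{equation}

\emph{Step 2: a Bessel inequality.}
Fix $x$ and let $\delta=1/(N\sqrt m)$. The neighbors $x'\sim x$ are the points $x\pm\delta e_l$ that lie in $\mathcal X$. We have
\[
\sin(x'^\top z)-\sin(x^\top z)=\operatorname{Im}\{e^{\mathrm ix^\top z}(e^{\pm\mathrm i\delta z_l}-1)\}.
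\]
For either sign and any real vector $t$,
\[
E\Big|\sum_lt_l(e^{\pm\mathrm i\delta G_l}-1)\Big|^2=\|t\|^2(1-e^{-\delta^2})+\Big(\sum_lt_l\Big)^2(1-e^{-\delta^2/2})^2\le2\delta^2\|t\|^2 .
\]
Hence the Gram matrix $\Gamma$ of the functions $dP_{x'}/dP_x-1$ in $L^2(P_x)$ has norm at most $C\iota\delta^2\le1/n$. The Gram matrix of the functions $dP_{x'}^n/dP_x^n-1$ is $\sum_{i=1}^n\binom ni\Gamma^{\circ i}$, where $\Gamma^{\circ i}$ is the entrywise power. This power is a principal submatrix of $\Gamma^{\otimes i}$, so the sum has norm at most $e-1<2$. Thus every bounded $\mathcal H$-valued statistic $\Xi$ satisfies
\begin{equation}\label{eq:bessel}
\sum_{x'\sim x}\|E_{x'}\Xi-E_x\Xi\|_\nu^2\le2E_x\|\Xi\|_\nu^2 .
\end{equation}
Also, $P_x^n$ and $P_{x'}^n$ are within total variation $1/\sqrt2<0.9$. By \eqref{eq:estimable}, $\|\phi_x-\phi_{x'}\|_\nu\le2r$.

\emph{Step 3: a robust center.}
We cannot apply \eqref{eq:bessel} directly to $\widehat\phi$, whose second moment is not controlled. We use the location functional of \citet{huber} instead. Let $\chi$ be the projection on the ball of radius $10r$ about zero in $\mathcal H$, and put $\Pi_y=y+\chi(\widehat\phi-y)$. The map $y\mapsto\Pi_y$ is $1$-Lipschitz, and $\Pi_y=\widehat\phi$ when $\|\widehat\phi-y\|_\nu\le10r$.

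If $\|y-\phi_x\|_\nu\le2r$, then \eqref{eq:estimable} gives $\|E_x\Pi_y-\phi_x\|_\nu\le r+12r/20\le2r$. On this ball, $y\mapsto E_x\Pi_y$ is $(1/20)$-Lipschitz. It therefore has a fixed point $y_x$ with $\|y_x-\phi_x\|_\nu\le2r$. For $x'\sim x$,
\[
y_{x'}-y_x=E_{x'}(\Pi_{y_{x'}}-\Pi_{y_x})+(E_{x'}-E_x)\chi(\widehat\phi-y_x).
\]
Under $P_{x'}^n$, with probability at least $19/20$, the statistic $\widehat\phi$ is within $5r$ of both $y_x$ and $y_{x'}$. So the first term has norm at most $\|y_{x'}-y_x\|_\nu/20$. Applying \eqref{eq:bessel} to the second term gives
\[
\sum_{x'\sim x}\|y_{x'}-y_x\|_\nu^2\le Cr^2 .
\]

\emph{Step 4: from neighbors to the whole grid.}
For $x$ uniform on $\mathcal X$,
\[
E\|y_x-Ey_x\|_\nu^2\le2N^2E\sum_{x'\sim x}\|y_{x'}-y_x\|_\nu^2 .
\]
For $m=1$, this follows by applying the Cauchy--Schwarz inequality along the path. Tensorization of the variance extends it to every $m$. Since $-x$ is also uniform and $\|y_x-\phi_x\|_\nu\le2r$, the lemma follows.
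\end{proof}

We now combine the two consequences.

\begin{lemma}\label{l:combine}
Take family (a) or (b), with $n\iota\le c^3N^2m$. For each $x\in\mathcal X$, let $\pi_x$ be a prior on a vector $v$. Let $Q_{x,v}=P_{x,v}$ and $\dot q_v=\dot p_{0,v}$ in family (a). Let $Q_{x,v}=P_{v,x}$ and $\dot q_v=\dot p_{v,0}$ in family (b). Suppose that:
\begin{enumerate}
\item[(i)] for each $x$ and both signs, $\int Q_{\pm x,v}^n\,d\pi_x(v)$ is within total variation $10^{-4}$ of $P_{\pm x}^n$;
\item[(ii)] $\int|\langle\dot q_v,\dot q_{v'}\rangle|\,d\pi_x(v')\le C/(nN^2)$ for each $x$ and each $v$ in the support of $\pi_x$;
\item[(iii)] for $x$ uniform and $v\sim\pi_x$, the variable $x^\top v/\omega$ lies in $[0,1]$ and has mean at least $1/3$.
\end{enumerate}
Then $\Delta\le C\rho$.
\end{lemma}

\begin{proof}
We have $\vartheta(P_{\pm x})=0$ and $\vartheta(Q_{-x,v})=-\vartheta(Q_{x,v})$. For both signs, $Q_{\pm x,v}-P_{\pm x}$ has density $\dot q_v$ with respect to $P_{0,0}$. Two applications of Lemma \ref{l:derivative} show that, with probability at least $0.9$,
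\[
|2\vartheta(Q_{x,v})-\langle\phi_x-\phi_{-x},\dot q_v\rangle|\le C\rho .
\]
The function $\dot q_v$ has mean zero and vanishes when $V\in\mathcal R$. By (ii) and Schur's test, $\int\langle f,\dot q_v\rangle^2d\pi_x(v)\le C\|f\|_\nu^2/(nN^2)$ for every $f\in\mathcal H$. Lemma \ref{l:variation} now gives $E\langle\phi_x-\phi_{-x},\dot q_v\rangle^2\le C\rho^2$. By Markov's inequality, $|\vartheta(Q_{x,v})|\le C\rho$ with probability at least $0.85$.

By (iii), $x^\top v\ge\omega/6$ with probability at least $0.2$, and then $|\vartheta(Q_{x,v})|\ge\Delta/C$. The two events intersect.
\end{proof}

\subsection{The three cases}\label{ss:cases}

Put $d=s-2\ge s/3$. We twice use the following prior. Take $d$ disjoint blocks of $M$ coordinates and a fixed sign for each coordinate. Choose one coordinate uniformly from each block, independently. Let $v$ equal the fixed sign divided by $\sqrt d$ at the chosen coordinates, and zero elsewhere. For two independent draws, $d\,v^\top v'$ is binomial with parameters $d$ and $1/M$. Hence
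\begin{equation}\label{eq:overlap}
E\exp(Cc^3d\ell\,v^\top v')\le\exp(d\,p^{Cc^3}/M).
\end{equation}
We also use the identity
\[
1+\chi^2\Big(\int Q^nd\pi,\ P^n\Big)=\iint\Big[1+E_P\Big\{\Big(\frac{dQ}{dP}-1\Big)\Big(\frac{dQ'}{dP}-1\Big)\Big\}\Big]^nd\pi(Q)\,d\pi(Q').
\]

\emph{Case 1: $r_{n,1}$ is the largest term.}
By \eqref{eq:regimes}, $d^3\le n$. Use family (a), with
\[
\bar\varepsilon=\bar b=(\sqrt d/n)^{2/5},\qquad \omega=1,\qquad m=d,\qquad N=\lceil(n/d^3)^{1/10}\rceil,
\]
and let $\pi_x$ be the point mass at $v=x$. Then \eqref{eq:choice} holds, and
\[
n\varepsilon^2=c^4d(n/d^3)^{1/5}\le c^3N^2m,\qquad nb^3=c^3(d^3/n)^{1/5}\le4c^3/N^2 .
\]
By \eqref{eq:inner}, the second bound gives conditions (i) and (ii) of Lemma \ref{l:combine} for small $c$. Condition (iii) holds because $E\|x\|^2=(N+1)/(3N)$. Hence $\Delta\le C\rho$.

\emph{Case 2: $r_{n,2}$ is the largest term.}
Take $\bar\varepsilon^2=\bar b^3=d\ell/n$ and $\omega=1$, so that \eqref{eq:choice} holds. Draw $v$ from the block prior on $\{3,\ldots,p\}$, with positive signs and $M=\lfloor(p-2)/d\rfloor$. By \eqref{eq:range}, $d/M\le Cp^{-1/5}$. By \eqref{eq:inner} and \eqref{eq:overlap}, for small $c$ the mixtures of $P_{v,v}^n$ and of $P_{-v,-v}^n$ both have $\chi^2$ divergence $o(1)$ from $P_{0,0}^n$.

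Some $v$ therefore satisfies the conclusion of Lemma \ref{l:derivative} for both signs, with $P=P_{0,0}$. Since $P_{v,v}+P_{-v,-v}=2P_{0,0}$, the two integrals of $\phi_P$ sum to zero. Since $\vartheta(v,v)=\vartheta(-v,-v)$, we obtain $|\vartheta(v,v)|\le\sqrt{10}\rho$. Hence $\Delta\le C\rho$.

\emph{Case 3: $r_{n,3}$ is the largest term.}
Let $M=\lfloor\bar k/s\rfloor\le\sqrt{n\ell}$. By \eqref{eq:regimes} and $\ell\le A\log n$,
\[
M\ge s^2\ell^4/2,\qquad M/d\ge\bar k^{1/3}/2\ge n^{1/20}.
\]
Use family (b), with
\[
\bar\varepsilon^2=\frac{d\ell}n,\qquad \bar b^3=\frac{M^2}{n\ell},\qquad \omega=M^{-1/2},\qquad m=dM,\qquad N=\Big\lceil\sqrt{M/(d\ell)}\Big\rceil .
\]
Here $m\le\bar k-2\le\min(k,p)-2$. We have $\bar\varepsilon\bar b\omega=(d^3M\ell)^{1/6}n^{-5/6}$, which lies between $r_{n,3}/C$ and $r_{n,3}$. The inequality $\bar\varepsilon\le\bar b\omega$ is equivalent to $d^3\ell^5\le nM$, and it holds because $d^3\ell^5\le2Md\ell$. This verifies \eqref{eq:choice}. Also, $nb^3=c^3M^2/\ell\le c^3N^2m$.

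Let $\pi_x$ be the block prior on the $m$ grid coordinates, with signs $\operatorname{sign}(x_l)$. By \eqref{eq:inner}, \eqref{eq:overlap} and $p\le n^A$, each mixture in condition (i) of Lemma \ref{l:combine} has $\chi^2$ divergence at most $\exp(n^{CAc^3-1/20})-1$. This tends to zero for small $c$. The integral in condition (ii) is at most $C\varepsilon^2/M\le C/(nN^2)$. Finally, $x^\top v/\omega$ is the average of $\sqrt m\,|x_l|$ over the $d$ chosen coordinates. It lies in $[0,1]$ and has mean $(N+1)/(2N+1)\ge1/2$, which is condition (iii). Hence $\Delta\le C\rho$.

In every case $\Delta\le CBc\Delta$, which is a contradiction for small $c$. \qed

\section{Proofs of Theorems \ref{t:stable} and \ref{t:upper}}\label{app:upper}

\subsection{Preliminaries}

By Lemma \ref{l:smooth}(i), we can choose $c_0\le1/(2A)$ so small that, for $\|\beta-\beta^*\|\le c_0$ and $h'\le c_0$, both $\|D_{h'}(\beta)-D\|$ and $\sum_{i=1}^I\|D_{b_i}(\beta)-D_{b_{i-1}}(\beta)\|$ are at most $1/(4A)$. With $\gamma=1-\eta/(2A)<1$, it follows that
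\begin{equation}\label{eq:contract}
\|\mathrm{Id}-\eta D_{h'}(\beta)\|+\eta\sum_{i=1}^I\|D_{b_i}(\beta)-D_{b_{i-1}}(\beta)\|\le\gamma .
\end{equation}
We take $C_1\ge1$ large enough that $\gamma^\tau\le1/n$, and enlarge it below.

From \eqref{eq:range} and \eqref{eq:rate} we have $\delta_n^{2/3}\le\sqrt s\lambda\le3n^{-1/5}$. So, for large $n$, we have $k_*\ge s$, $I\le C\log n$ and $b_I\asymp\sqrt s\lambda$. We also have
\begin{equation}\label{eq:tuning}
\sqrt{\ell/(nb_I)}\le C\lambda,\qquad \sqrt{k_*/(nb)}\le C\sqrt n\,r_n,\qquad \delta_n\log n\le C\sqrt n\,r_n .
\end{equation}
The first bound restates $\delta_n^2\le(\sqrt s\lambda)^3$. The third follows from $\sqrt nr_n\ge\delta_n^{2/3}$ and $\delta_n\le n^{-3/10}$. For the second, $r_n\ge r_{n,3}$ gives $ns^2\ell\lambda^3\ge\bar k^{1/2}$. If $\bar k=s\sqrt{n\ell}$, this implies $\lambda^{-2}\le\bar k$. So $k_*\le\bar k$ in all cases, and
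\[
\frac{k_*}{nb}=\frac{\sqrt{k_*}}{c_0n\lambda}\le\frac{s^2\ell\lambda^2}{c_0}=\frac{nr_n^2}{c_0}.
\]

We use two properties of soft thresholding. If $\|\xi\|_\infty\le\kappa/2$, then for all $x$ and $x^\circ$,
\begin{equation}\label{eq:soft}
\|\cS_\kappa(x+\xi)\|\le\|x\|,\qquad
\|\cS_\kappa(x+\xi)-\cS_\kappa(x^\circ)\|\le\|x-x^\circ\|+\|\xi_J\|,
\end{equation}
where $J=\{l:|x_l^\circ|>\kappa/2\}$. The first holds coordinatewise. The second holds because $\cS_\kappa$ is $1$-Lipschitz and $\cS_\kappa(x^\circ+\xi_{J^c})=\cS_\kappa(x^\circ)$. We call $J$ the active set of $x^\circ$.

\subsection{Proof of Theorem \ref{t:stable}}

\emph{The first batch.}
Let $\mathcal C=\{v:\|v\|\le c_0,\ \|v\|_1\le3\sqrt s\,c_0\}$. For $v\in\mathcal C$, moving from $\beta^*$ to $\beta^*+v$ increases the penalized population risk by at least
\[
\frac{\|v\|^2}{4A}+\frac{c_0}{12A\sqrt s}\big(\|v\|_1-2\sqrt s\|v\|\big).
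\]
On the boundary of $\mathcal C$, this is at least $c_0^2/(12A)$. By symmetrization and the contraction inequality, the supremum over $\mathcal C$ of the centered empirical increment has expectation at most $C(s\ell/\sqrt n)^{1/2}\to0$. By convexity, the output of Step 1 is within $c_0$ of $\beta^*$ with probability tending to one.

\emph{The good event.}
Write every vector that is thresholded as its conditional mean given the past, plus noise. Call an update good if each of its noise coordinates is at most half of the corresponding threshold. As long as Step 1 has succeeded and all updates have been good, \eqref{eq:contract} and \eqref{eq:soft} give the following bounds.
\begin{itemize}
\item In Step 2, take $x^\circ=\beta^*$ in \eqref{eq:soft}. An update turns a distance $R\le c_0$ from $\beta^*$ into a distance at most $\gamma R+2C_1\tau\delta_n$. For large $n$, all iterates stay within $c_0$ of $\beta^*$.
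\item In Step 3, an update turns a norm $R$ into a norm at most $\gamma R+\eta$. All iterates have norm at most $2A$.
\item In Step 4, $\|z_1\|\le C$ and $\|z_t\|\le\gamma\|z_{t-1}\|$. The second argument $x$ of $\mathcal M_t$ thus has $\|x\|\le C\gamma^t$, where $C$ does not depend on $C_1$.
\end{itemize}
In Step 2, each noise coordinate is conditionally sub-Gaussian with scale $Ct/\sqrt n$. In Steps 3 and 4, Lemma \ref{l:smooth}(iii) shows that each coordinate of $\{\widehat D_{b_i}-D_{b_i}(\widehat\beta)\}x$ has conditional variance at most $Ct^2\|x\|^2/(nb_i)$. Since $\tau^2\ell/(nb_I)\to0$, Bernstein's inequality and \eqref{eq:tuning} bound this coordinate by
\[
Ct\|x\|\sqrt{\ell/(nb_i)}\le Ct\|x\|\,2^{(i-I)/2}\lambda
\]
with conditional probability at least $1-p^{-3}$. Note that $t\gamma^t\le Ct^{-2}$. For large $C_1$, a union bound over $O(p\log^2n)$ coordinates shows that all updates are good with probability tending to one. We work on this event. Expectations below are restricted to it, so the conditional variance bounds apply.

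\emph{Steps 2 and 3.}
Both steps have the form
\[
x_{t-1}=\cS_{t\kappa}\{F(x_t)+\zeta_t+\xi_t\},\qquad t=\tau,\ldots,1,
\]
where $\xi_t$ is the noise and the other quantities are as follows.
\begin{center}
\begin{tabular}{lllllll}
\toprule
 & $F(x)$ & $x^*$ & $\kappa$ & $d$ & $\sigma$ & $\|\zeta_t\|$\\
\midrule
Step 2 & $x-\eta\nabla L(x)$ & $\beta^*$ & $C_1\sqrt{\ell/n}$ & $s$ & $n^{-1/2}$ & $0$\\
Step 3 & $x-\eta\{D_b(\beta^*)x-e_j\}$ & $\theta^*$ & $C_1\lambda$ & $k_*$ & $(nb)^{-1/2}$ & $\le C\|\widehat\beta-\beta^*\|$\\
\bottomrule
\end{tabular}
\end{center}
The map $F$ is deterministic and $\gamma$-Lipschitz, in Step 2 on the ball of radius $c_0$ about $\beta^*$. Each coordinate of $\xi_t$ has second moment at most $Ct^2\sigma^2$. In both rows,
\[
\|F(x^*)-x^*\|\le C\sqrt d\,\kappa,\qquad \sum_l\min(|x_l^*|,\kappa)^2\le Cd\kappa^2 .
\]
In Step 3, the last sum is at most $\min(k\kappa^2,A^2)$, which explains the choice of $k_*$.

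Define a deterministic trajectory by $x_\tau^\circ=x^*$ and $x_{t-1}^\circ=\cS_{t\kappa}\{F(x_t^\circ)\}$. Then
\[
\|x_{t-1}^\circ-x^*\|\le\gamma\|x_t^\circ-x^*\|+Ct\sqrt d\,\kappa,
\]
so $\|x_t^\circ-x^*\|\le C(t+1)\sqrt d\,\kappa$. In Step 2, this trajectory stays in the ball for large $n$. Let $J_t$ be the active set of $F(x_t^\circ)$ at threshold $t\kappa$. Each $l\in J_t$ satisfies $|x_l^*|>\kappa/4$ or $|F(x_t^\circ)_l-x_l^*|>t\kappa/4$. Thus $J_t$ is a deterministic set of size at most $Cd$. By \eqref{eq:soft},
\begin{equation}\label{eq:recursion}
\|x_{t-1}-x_{t-1}^\circ\|\le\gamma\|x_t-x_t^\circ\|+\|\zeta_t\|+\|(\xi_t)_{J_t}\| .
\end{equation}
The last term is at most $Ct\sqrt d\,\kappa$, and its expectation is at most $Ct\sqrt d\,\sigma$.

For Step 2, put $\beta^\circ=x_0^\circ$. Iterating \eqref{eq:recursion} with the bound in expectation gives $\|\widehat\beta-\beta^\circ\|=O_p(\sqrt{s/n})$. Iterating it with the deterministic bound shows that $x_1$ and $\widehat\beta=x_0$ are within $C\delta_n$ of $\beta^*$. A coordinate of $\widehat\beta$ can be nonzero only if $|F(x_1)_l|>\kappa/2$. Since $\|F(x_1)-\beta^*\|\le C\sqrt s\,\kappa$, there are at most $Cs$ such coordinates. Hence
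\begin{equation}\label{eq:pilot}
\|\widehat\beta-\beta^*\|\le C\delta_n,\qquad \|\widehat\beta-\beta^*\|_1\le C\sqrt s\,\delta_n .
\end{equation}
For Step 3, put $\widetilde\theta^\circ=x_0^\circ$. By \eqref{eq:tuning}, \eqref{eq:recursion} and \eqref{eq:pilot},
\begin{equation}\label{eq:rough}
\|\widetilde\theta^\circ-\theta^*\|\le Cb,\qquad
\|\widetilde\theta-\widetilde\theta^\circ\|=O_p\big\{\sqrt{k_*/(nb)}+\delta_n\big\}=O_p(\sqrt n\,r_n).
\end{equation}

\emph{Stability of Step 4.}
Define $z_t^\circ$ and $\theta^\circ$ by running Step 4 with $\widetilde\theta^\circ$ in place of $\widetilde\theta$ and $D_{b_i}(\beta^*)$ in place of $\widehat D_{b_i}$. By \eqref{eq:contract} and \eqref{eq:rough}, $\|z_t^\circ\|\le Cb\gamma^t$. Therefore
\[
\|\theta^\circ-\theta^*\|\le Cb\le C\min(1,\sqrt k\lambda).
\]
In this deterministic run, the vector thresholded at level $i$ of update $t$ has norm at most $Cb_i\gamma^t$. Its active set has size at most $Cb_i^2\gamma^{2t}t^4/\lambda_i^2$. The noise of the actual run, restricted to this set, has expected norm at most
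\[
\frac{Cb_i\gamma^tt^2}{\lambda_i}\cdot\frac t{\sqrt{nb_i}}
\le Ct^3\gamma^t2^{-i/4}\frac{\sqrt{b/n}}{\lambda}
\le Ct^3\gamma^t2^{-i/4}\sqrt{\frac{k_*}{nb}} .
\]
Let $N_t$ be the sum of these restricted norms over $i$. By \eqref{eq:tuning}, $\sum_tN_t=O_p(\sqrt nr_n)$.

Replacing $\widehat\beta$ by $\beta^*$ changes each of the $I+1$ conditional means in \eqref{eq:multi} by at most $C\delta_n\gamma^t$. So \eqref{eq:contract} and \eqref{eq:soft} give, for $t\ge2$,
\[
\|z_t-z_t^\circ\|\le\gamma\|z_{t-1}-z_{t-1}^\circ\|+C(I+1)\delta_n\gamma^t+N_t .
\]
For $t=1$, the same bound holds with $C\|\widetilde\theta-\widetilde\theta^\circ\|$ as its first term. Summing over $t$ and using \eqref{eq:tuning} and \eqref{eq:rough} yields $\|\widehat\theta-\theta^\circ\|=O_p(\sqrt nr_n)$.

\emph{Accuracy of Step 4.}
For the arguments $(y,x)$ used at update $t$, put $E_t=y-Dx-\mathcal M_t(y,x)$. The conditional means in \eqref{eq:multi} telescope to $y-D_{b_I}(\widehat\beta)x$. Therefore $E_t=\{D_{b_I}(\widehat\beta)-D\}x+E_t'$, where
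\[
\|\{D_{b_I}(\widehat\beta)-D\}x\|\le C\sqrt s\,\lambda\gamma^t,\qquad
\|E_t'\|_\infty\le\frac3{2t^2}\sum_{i=0}^I\lambda_i\le\frac{C\lambda}{t^2}.
\]
The definition of $\widehat\theta$ gives $e_j-D\widehat\theta=z_\tau+\sum_{t\le\tau}E_t$, and $\|z_\tau\|\le C/n$. By \eqref{eq:pilot},
\[
|(e_j-D\widehat\theta)^\top(\widehat\beta-\beta^*)|\le C\sqrt s\,\lambda\,\delta_n=Cr_n .
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{t:upper}}

Let $m_h(\beta)=Eg_h(U;\beta)$, and let $\mathbb G(\beta)=\bar g_h(\beta)-m_h(\beta)$, computed on the last $n_1$ observations. These observations are independent of $(\widehat\beta,\widehat\theta)$. We have
\begin{align*}
\widehat T-\beta_j^*+\theta^{\circ\top}\mathbb G(\beta^\circ)
={}&(e_j-D\widehat\theta)^\top(\widehat\beta-\beta^*)-\widehat\theta^\top\{m_h(\widehat\beta)-D(\widehat\beta-\beta^*)\}\\
&-(\widehat\theta-\theta^\circ)^\top\mathbb G(\widehat\beta)-\theta^{\circ\top}\{\mathbb G(\widehat\beta)-\mathbb G(\beta^\circ)\}.
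\end{align*}
On the good event, $\|\widehat\theta\|$ and $\|\theta^\circ\|$ are at most $C$. The first term is at most $Cr_n$ by Theorem \ref{t:stable}. The second is at most $C(h^2+\delta_n^2)\le Cr_n$ by Lemma \ref{l:smooth}(i)--(ii).

The last two terms are conditionally centered. The third has conditional variance at most $C\|\widehat\theta-\theta^\circ\|^2/n=O_p(r_n^2)$. By Lemma \ref{l:smooth}(iv), the fourth has conditional variance at most
\[
C\|\widehat\beta-\beta^\circ\|^2/(nh)=O_p\{s/(n^2h)\}=O_p(r_{n,1}^2).
\]
This proves the expansion. Finally, $|\theta^{\circ\top}g_h(U;\beta^\circ)|\le|\theta^{\circ\top}U|$ and $n/n_1\le2$, so Assumption \ref{a:tail} bounds the sixth moments of the linear term. \qed

\end{document}
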